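# The optimal uncertainty level for robust optimization with lognormal positive-valued parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka, Li, Yamanaka, Fukuda and Yamashita introduced an uncertainty set that preserves the positivity of $m$ uncertain parameters, and proved a probabilistic guarantee for independent lognormal data. Their guarantee requires an uncertainty level of order $\sqrt m\,e^{\sigma\sqrt m}$, where $\sigma$ is the largest standard deviation of the logarithms. We determine the smallest level that suffices. If the constraint is convex in the parameters and the set is centered at the mean, this level equals the one required by a single parameter, in every dimension. The equality holds for all sufficiently small violation probabilities, provided that $\sigma$ is at most half of the corresponding normal quantile, and one half is optimal. We also give an explicit dimension-free level for all violation probabilities and variances, with an extension to correlated data. Finally, under the original hypotheses, which allow arbitrary constraints, we reduce the level to the optimal order $\sqrt m$.

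**Keywords:** Robust optimization, uncertainty set, probabilistic guarantee, lognormal distribution, transportation inequality.

**Mathematics subject classification:** 90C15, 90C17, 60E15

## 1 Introduction

A robust constraint must hold for every parameter vector in a prescribed uncertainty set. When the parameters are random, the size of this set is usually chosen so that robust feasible solutions violate the constraint with probability at most $\varepsilon$. Any further enlargement only makes the solutions more conservative, so we would like to know the smallest size with this property.

For light-tailed data, such guarantees are well developed. Ben-Tal and Nemirovski [2] showed that an ellipsoid of radius $\sqrt{2\ln(1/\varepsilon)}$ suffices for independent, bounded, symmetric perturbations, whatever their number. Bertsimas and Sim [5] treated budget sets, and Bertsimas, den Hertog and Pauphilet [3] treated general convex sets under sub-Gaussian assumptions. These arguments, like the Bernstein approximation in [12], use exponential moments, which lognormal variables lack. Two moments also give a dimension-free ellipsoid [7], but its radius is of order $\varepsilon^{-1/2}$ and it need not stay in the positive orthant. Tail asymptotics of lognormal sums are known for fixed weights and dimension [10], whereas a guarantee must be uniform in the weights.

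Recently, Tanaka et al. [15] proposed a tractable set that stays in the positive orthant at every uncertainty level $\tau$. Their main probabilistic result [15, Theorem 4.11] assumes $m$ independent lognormal parameters and centers the set at the median. It gives the guarantee when

$$\tau\ge\delta_m\big(e^{\sigma\delta_m}-1\big),\tag{1.1}$$

where $\delta_m^2$ is the $(1-\varepsilon)$-quantile of the $\chi^2$-distribution with $m$ degrees of freedom. We know of no later improvement of (1.1).

In this paper, we find the optimal level. Let $h(t)=e^t-1-t$, and let $q$ be the standard normal $(1-\varepsilon)$-quantile. Consider constraints that are convex in the parameters, as in [15, Assumption 4.1], and center the set at the mean. Our main result, Theorem 4.7, states that the smallest level giving the guarantee is exactly

$$\frac{h(\sigma q-\sigma^2/2)}{\sigma}\qquad\text{for every } m,$$

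whenever $\varepsilon\le\varepsilon_0$ and $\sigma\le q/2$. Here $\varepsilon_0$ is an absolute constant, which we do not compute, and the factor $1/2$ cannot be increased. For direct use, Theorem 3.3 gives the level $h(\sigma\delta)/\sigma$, with $\delta=\max\{\sqrt{2\ln(1/\varepsilon)},2\sigma\}$, for all $m$, $\sigma$ and $\varepsilon$.

Neither convexity nor the change of center can be dropped, since without either one the optimal level grows like $\sqrt m$. Under exactly the hypotheses of [15], Theorem 5.1 improves (1.1) for all parameter values and attains this order.

Several ideas in the proofs come from earlier work. The reduction to quantiles of linear forms appears in Bertsimas, Gupta and Kallus [4]. Applying a transportation inequality to a conditioned measure is due to Marton [11], and its barycentric form for convex sets was developed in [9]. We also use the truncation of Fuk and Nagaev [8], and the conditioning on all summands but one that is familiar from Asmussen and Kroese [1]. Exact extremal problems over weights were studied for Gaussian quadratic forms in [13].

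Section 2 fixes the setting. Section 3 proves the explicit guarantee, and Section 4 identifies the optimal level. Section 5 treats arbitrary constraints and other centers. Section 6 compares the levels numerically, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Basic definitions and notation

We write $G$ for a standard normal variable, $\varphi$ for its density and $\bar\Phi$ for its tail function. Throughout,

$$0<\varepsilon<1/2,\qquad q=\bar\Phi^{-1}(\varepsilon),\qquad L=\ln(1/\varepsilon).$$

The function $\Lambda=-\ln\bar\Phi$ is increasing and convex, and $\Lambda'(q)\ge q$. As $q\to\infty$, we have $\Lambda'(q)=q+(1+o(1))/q$ and $L\sim q^2/2$. The symbol $\|\cdot\|_k$ denotes the $\ell_k$-norm of a deterministic vector or the $L^k$-norm of a random variable, and $t_+=\max\{t,0\}$.

Let $g(t)=t-\ln t-1$, so that $h(t)=g(e^t)$. By convexity,

$$g(1+\theta y)\le\theta g(1+y),\qquad h(\theta t)\le\theta h(t)\qquad(0\le\theta\le1).\tag{2.1}$$

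Taylor's formula gives

$$h(t)=t^2\int_0^1(1-u)e^{ut}\,du.\tag{2.2}$$

Hence the logarithmic derivative of $h(t)/t^2$ lies in $[0,1]$, and $h(-t)\le t^2/2\le h(t)$ for $t\ge0$.

### 2.2 Safe uncertainty levels

Put $Z_s(y)=\exp(sy-s^2/2)$. The uncertain parameters are

$$a_i=\mu_iz_i,\qquad z_i=Z_{\sigma_i}(\xi_i),\qquad i=1,\dots,m,$$

where $\mu_i,\sigma_i>0$ and the $\xi_i$ are standard normal. They are independent unless we state otherwise. We write $\sigma=\max_i\sigma_i$. The mean of $a$ is $\mu$, and its componentwise median $a^{\rm med}$ has entries $\mu_ie^{-\sigma_i^2/2}$.

The set used in [15, Theorem 4.11], with a general center $a^0$, is

$$\Omega(a^0,\tau)=\{a\in\mathbb R^m_{++}\mid N(a/a^0)\le\tau\},\qquad N(u)=\Big(\sum_{i=1}^m\frac{g(u_i)^2}{\sigma_i^2}\Big)^{1/2},$$

where division is componentwise. This set is compact and convex.

**Definition 2.1.** A level $\tau$ is *safe* for a class of constraint functions if, for every $f$ in the class and every $x$,

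$$\min_{a\in\Omega(a^0,\tau)}f(a,x)\ge0\implies\mathbb P\big(f(a,x)\ge0\big)\ge1-\varepsilon.$$

We denote by $\tau_{\rm all}(a^0)$ the infimum of the safe levels for all measurable $f$. We denote by $\tau_{\rm cvx}(a^0)$ the infimum for those $f$ that are finite and convex in $a$ on $\mathbb R^m_{++}$.

The following reduction is standard; compare [4]. It does not use independence.

**Lemma 2.2.** *A level $\tau$ is safe for convex constraints if and only if, for every $w\ne0$,*

$$\mathbb P\Big(w^\top a>\max_{a'\in\Omega(a^0,\tau)}w^\top a'\Big)\le\varepsilon.$$

*Proof.* Necessity follows by taking $f$ affine. Conversely, if $x$ is robust feasible, then $\{a\mid f(a,x)<0\}$ is open, convex and disjoint from $\Omega(a^0,\tau)$. By separation, it lies in one of the displayed open half-spaces. ∎

### 2.3 Probabilistic tools

Let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$, and let $\mathrm{KL}$ denote relative entropy. We use three known results.

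- **Talagrand's inequality [14].** For every probability measure $\nu$ on $\mathbb R^m$, there is a coupling of $T\sim\nu$ and $T'\sim\gamma_m$ with $\mathbb E\sum_i(T_i-T_i')^2\le2\,\mathrm{KL}(\nu\|\gamma_m)$.
- **Superadditivity [6, Chapter 4].** The marginals $\nu_i$ of $\nu$ satisfy $\sum_i\mathrm{KL}(\nu_i\|\gamma_1)\le\mathrm{KL}(\nu\|\gamma_m)$.
- **Bennett's inequality, in a weakened form [6, Theorem 2.9].** Let $W_i\le d$ be independent, with $d>0$, $\mathbb EW_i\le0$ and $\sum_i\mathbb EW_i^2\le v$. Then $\mathbb P(\sum_iW_i>y)\le(ev/(dy))^{y/d}$ for $y>0$.

## 3 A dimension-free probabilistic guarantee

In this section, we show that the mean of $a$, conditioned on any event of probability at least $\varepsilon$, belongs to the uncertainty set.

In the next two lemmas, $s>0$, and $T$ has a bounded density with respect to $\gamma_1$ and is coupled with $G$. We write $D=T-G$ and $\bar z=\mathbb EZ_s(T)$.

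**Lemma 3.1.** *We have $\ln\bar z\ge-se^{s^2/2}\|D\|_2$ and $g(\bar z)\le\mathbb E[Z_s(G)h(sD)]$.*

*Proof.* Note that $\bar z=\mathbb E[Z_s(G)e^{sD}]$ and $\mathbb EZ_s(G)=1$. Jensen's inequality for the measure $Z_s(G)\,d\mathbb P$ gives the second claim, as well as $\ln\bar z\ge s\,\mathbb E[Z_s(G)D]$. The first claim follows from the Cauchy–Schwarz inequality and $\|Z_s(G)\|_2=e^{s^2/2}$. ∎

**Lemma 3.2.** *Let $\delta\ge2s$. Suppose that the density of $T$ is at most $e^{\delta^2/2}$, and that $\|D\|_2=\theta\delta$ with $\theta\le1$. Then*

$$|\bar z-1|\le\theta(e^{s\delta}-1),\qquad g(\bar z)\le\theta h(s\delta).$$

*Proof.* Put $t=s\delta$ and $k=\delta/s\ge2$. The density bound gives

$$\|Z_s(T)\|_2\le\|Z_s(T)\|_k\le e^{\delta^2/(2k)}e^{(k-1)s^2/2}=e^{t-s^2/2}.$$

Since $Z_s(T)-Z_s(G)=sD\int_0^1Z_s(T)^uZ_s(G)^{1-u}\,du$, Hölder's inequality yields

$$|\bar z-1|\le\theta t\int_0^1\exp\big(u(t-s^2/2)+(1-u)s^2/2\big)\,du.$$

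The integral is the average of the exponential function over $[s^2/2,\,t-s^2/2]$. By convexity, it is at most the average over $[0,t]$, which has the same midpoint. This proves the first claim, and (2.1) then gives the second when $\bar z\ge1$.

Now let $\bar z<1$ and put $y=te^{t/4}$. Since $s^2/2\le t/4$, Lemma 3.1 and (2.1) give $g(\bar z)\le\theta h(-y)$. The function $u^2/2-(1-u/3)h(u)$ vanishes at $0$ together with its derivative, and its second derivative is $(1-(1-u)e^u)/3\ge0$. It is therefore nonnegative. Using also $1+y/3\ge e^{t/6}$, we obtain

$$h(-y)\le\frac{y^2}{2(1+y/3)}\le\frac{t^2}{2}e^{t/3}\le h(t),$$

where the last step is Jensen's inequality in (2.2). ∎

**Theorem 3.3.** *Let $\xi$ be Gaussian with correlation matrix $R$, and let $\kappa$ be the largest eigenvalue of $R$, so that $\kappa=1$ under independence. Put $\delta=\max\{\sqrt{2L},2\sigma\}$. Then*

$$\tau_{\rm cvx}(\mu)\le\sqrt\kappa\,\frac{h(\sigma\delta)}{\sigma},\tag{3.1}$$

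$$\tau_{\rm cvx}(a^{\rm med})\le\Big(\sum_{i=1}^m\frac{h(\sigma_i^2/2)^2}{\sigma_i^2}\Big)^{1/2}+\sqrt\kappa\,\frac{h(\sigma\delta+\sigma^2/2)}{\sigma},\tag{3.2}$$

*and both right-hand sides are safe levels.*

*Proof.* Write $\xi=R^{1/2}\xi'$ with $\xi'\sim\gamma_m$, and let $E$ be an event determined by $\xi'$ with $\mathbb P(E)\ge\varepsilon$. The law of $\xi'$ given $E$ has density at most $e^{\delta^2/2}$, and hence relative entropy at most $\delta^2/2$.

Take the coupling in Talagrand's inequality and multiply both vectors by $R^{1/2}$. Their difference $D$ satisfies $\sum_i\mathbb ED_i^2\le\kappa\delta^2$. Moreover, $\mathbb ED_i^2\le\delta^2$ for each $i$, because the rows of $R^{1/2}$ are unit vectors. Thus $\theta_i=\|D_i\|_2/\delta$ satisfies $\theta_i\le1$ and $\sum_i\theta_i^2\le\kappa$.

Let $\bar z=\mathbb E[z\mid E]$. By Lemma 3.2 and (2.1), we have $g(\bar z_i)/\sigma_i\le\theta_ih(\sigma\delta)/\sigma$. Hence $\mathbb E[a\mid E]\in\Omega(\mu,\tau)$ when $\tau$ is the right-hand side of (3.1).

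For the median, put $c_i=e^{\sigma_i^2/2}$. Lemma 3.2 gives

$$g(c_i\bar z_i)=g(c_i)+g(\bar z_i)+(c_i-1)(\bar z_i-1)\le h(\sigma_i^2/2)+\theta_ih(\sigma_i\delta+\sigma_i^2/2).$$

By (2.1) and the triangle inequality, $\mathbb E[a\mid E]\in\Omega(a^{\rm med},\tau)$ when $\tau$ is the right-hand side of (3.2).

In either case, suppose that an event in Lemma 2.2 had probability greater than $\varepsilon$. The conditional mean on that event would lie both in the uncertainty set and in a half-space disjoint from it, which is impossible. ∎

Only the center and the level differ from those in [15], so the robust counterpart is as tractable as before.

## 4 The optimal uncertainty level

In this section, the parameters are independent and $a^0=\mu$. We work with $z$ in place of $a$, so the uncertainty set is $\{z\mid N(z)\le\tau\}$.

### 4.1 The level required by one parameter

Define

$$t_s^+=sq-\frac{s^2}2,\qquad t_s^-=sq+\frac{s^2}2,\qquad\tau_1(s)=\frac{\max\{h(t_s^+),h(-t_s^-)\}}{s}.$$

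Thus $s\tau_1(s)$ is the larger of the two values $g(Z_s(\pm q))$.

**Lemma 4.1.** *We always have $\tau_{\rm cvx}(\mu)\ge\tau_1(\sigma)$. The function $\tau_1$ is increasing on $(0,q/2]$. If $q\ge4$ and $s\le q/2$, then*

$$(t_s^-)^2/2\le h(t_s^+)=s\tau_1(s).\tag{4.1}$$

*Proof.* Let $\sigma_i=\sigma$ and $\tau<\tau_1(\sigma)$. On the uncertainty set, $z_i$ ranges over the interval $I=\{g\le\sigma\tau\}$. Either $Z_\sigma(-q)<\min I$ or $Z_\sigma(q)>\max I$. Hence one of the robust feasible constraints $z_i\ge\min I$ and $z_i\le\max I$ fails with probability greater than $\varepsilon$.

Monotonicity follows from

$$\frac{h(t_s^+)}s=s\Big(q-\frac s2\Big)^2\,\frac{h(t_s^+)}{(t_s^+)^2},\qquad\frac{h(-t_s^-)}s=\Big(q+\frac s2\Big)\frac{h(-t_s^-)}{t_s^-}.$$

Finally, if $q\ge4$ and $s\le q/2$, then $(t_s^+)^3/3\ge9s^3q^3/64\ge2s^3q=(t_s^-)^2-(t_s^+)^2$. Together with $h(t)\ge t^2/2+t^3/6$, this gives (4.1). ∎

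### 4.2 Conditioning on a violation

An *instance* consists of $m$, $\varepsilon$, numbers $0<\sigma_i\le\sigma\le q/2$, and a vector $w\ne0$. Here $\sigma$ need only be an upper bound. We set $\tau=\tau_1(\sigma)$ and define $b$ by $\mathbb P(w^\top z>b)=\varepsilon$. We call the instance *good* if there is a point $\hat z$ with

$$N(\hat z)\le\tau,\qquad w^\top\hat z\ge b.\tag{4.2}$$

By Lemma 2.2, $\tau$ is safe if the instance is good for every $w$. We may delete the coordinates with $w_i=0$, taking $\hat z_i=1$ there.

Let $E=\{w^\top z>b\}$, and let $\nu$ be the law of $\xi$ given $E$. Put

$$\bar z=\mathbb E_\nu z,\qquad p_i=\mathrm{KL}(\nu_i\|\gamma_1)/L.$$

Since $\mathrm{KL}(\nu\|\gamma_m)=L$, we have $\sum_ip_i\le1$.

For a nonempty index set $J$, define

$$\ell=-\ln\mathbb P\big(E\mid(\xi_i)_{i\notin J}\big),\qquad U=\ell-L,\qquad p=-\mathbb E_\nu U/L.$$

Under $\nu$, the vector $(\xi_i)_{i\notin J}$ has density $e^{-U}$ with respect to the Gaussian measure, so its relative entropy is $pL$. Consequently,

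$$U\ge-L,\qquad\mathbb E_\nu e^U\le1,\qquad\sum_{i\notin J}p_i\le p\le1.\tag{4.3}$$

The point $\bar z$ overshoots the hyperplane $w^\top z=b$. To remove this loss, we will replace its coordinates in $J$ by the average threshold that they must cross. The next lemma shows that entropy carried by the other coordinates lowers this threshold.

**Lemma 4.2.** *Let $c,\eta\in(0,1)$ satisfy $c-\eta/L\ge c^2$ and $e^{-cL}\le1-\eta-c$. Then*

$$\mathbb E_\nu\max\{e^{cU},1-\eta-c\}\le1-\eta p.$$

*Proof.* Put $B=c-\eta/L$ and $\psi(u)=1+\eta u/L+B(e^u-1)$. By (4.3), we have $\mathbb E_\nu\psi(U)\le1-\eta p$. Also $\psi\ge1-\eta-c$ on $[-L,\infty)$, so it remains to prove that $\psi(u)\ge e^{cu}$ there.

The difference $\psi(u)-e^{cu}$ and its derivative vanish at $0$. Its second derivative $Be^u-c^2e^{cu}$ changes sign once, from negative to positive, at some $u_0\le0$. Hence the difference is nonnegative on $[u_0,\infty)$. If $u_0>-L$, it is concave on $[-L,u_0]$ and nonnegative at both endpoints. ∎

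### 4.3 Three ranges of the parameters

The following lemmas concern sequences of instances. The dimension and the weights may vary arbitrarily along a sequence, and all asymptotic estimates are uniform in them.

**Lemma 4.3.** *If $q\to\infty$ and $\sigma/q\to0$, then all but finitely many instances are good.*

*Proof.* We first prove that, uniformly in $i$,

$$g(\bar z_i)/\sigma_i\le(1+o(1))\,p_i^{3/4}\,\tau.\tag{4.4}$$

Write $s=\sigma_i$ and $t=t_s^+$. Couple $T\sim\nu_i$ with $G$ so that $D=T-G$ satisfies $\|D\|_2^2\le2p_iL$. The density of $T$ is at most $1/\varepsilon$, so $\mathbb P(\pm T>q+y)\le e^{-qy}$ for $y\ge0$. Therefore

$$\|D\|_4\le q+O(1),\qquad\|Z_s(T)\|_8\le e^t(1-8s/q)^{-1/8}.$$

Moreover, $\|Z_s(G)\|_8=e^{7s^2/2}=e^{\theta t}$ with $\theta=o(1)$. By Lemma 3.1, (2.2) and Hölder's inequality with exponents $4/3$, $8$ and $8$,

$$\begin{aligned}
g(\bar z_i)&\le s^2\int_0^1(1-u)\,\mathbb E\big[|D|^{3/2}\,|D|^{1/2}\,Z_s(T)^uZ_s(G)^{1-u}\big]\,du\\
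&\le(1+o(1))\,s^2q^2p_i^{3/4}\int_0^1(1-u)e^{ut+(1-u)\theta t}\,du.
\end{aligned}$$

The last integral equals $e^t\int_0^1ve^{-(1-\theta)vt}\,dv$, which is at most $(1-\theta)^{-2}h(t)/t^2$. Since $sq\sim t$ and $h(t)\le s\tau$, we obtain (4.4).

Now choose $j$ with the largest $p_j$, and take $J=\{j\}$. Then $p_i\le1/2$ for all $i\ne j$. Put $s=\sigma_j$ and

$$\Theta=\Big(b-\sum_{i\ne j}w_iz_i\Big)\Big/w_j.$$

If $w_j>0$, then $E=\{z_j>\Theta\}$, and $\Theta=Z_s(\Lambda^{-1}(\ell))$ whenever $\Theta>0$. In this case we set

$$\Theta'=\max\{1,\Theta\},\qquad\Gamma(\ell)=h\big((s\Lambda^{-1}(\ell)-s^2/2)_+\big).$$

If $w_j<0$, then $E=\{z_j<\Theta\}$, and $\Theta=Z_s(-\Lambda^{-1}(\ell))$ holds $\nu$-almost surely. In this case we set

$$\Theta'=\min\{1,\Theta\},\qquad\Gamma(\ell)=\tfrac12\big(s\Lambda^{-1}(\ell)+s^2/2\big)_+^2.$$

With the convention $\Gamma(0)=0$, both cases satisfy $w_j\Theta'\ge w_j\Theta$ and $g(\Theta')\le\Gamma(\ell)$. By (4.1), they also satisfy $\Gamma(L)\le s\tau$.

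The function $\Lambda^{-1}$ is concave. The function $h$ is increasing and log-concave on $(0,\infty)$, because $(h')^2-hh''=1-(1-t)e^t\ge0$. Thus $\Gamma$ is log-concave, and

$$\Gamma(\ell)\le\Gamma(L)e^{cU},\qquad c=\Gamma'(L)/\Gamma(L).$$

In the two cases, respectively,

$$c=\frac{t_s^+h'(t_s^+)/h(t_s^+)}{(q-s/2)\Lambda'(q)},\qquad c=\frac2{(q+s/2)\Lambda'(q)}.$$

By (2.2), $2\le th'(t)/h(t)\le2+t$ for $t>0$. Hence $c\to0$ and $\liminf cL\ge1$. Since $e^{-1}<2/5$, Lemma 4.2 eventually applies with $\eta=3/5$.

Let $\hat z_j=\mathbb E_\nu\Theta'$, and let $\hat z_i=\bar z_i$ for $i\ne j$. Then $w^\top\hat z\ge b$, and Jensen's inequality gives $g(\hat z_j)\le s\tau(1-3p/5)$. From (4.3) and (4.4),

$$\frac{N(\hat z)^2}{\tau^2}\le\Big(1-\frac{3p}5\Big)^2+(1+o(1))\sum_{i\ne j}p_i^{3/2}\le1-\frac{21}{25}p+\frac{1+o(1)}{\sqrt2}\,p.$$

As $1/\sqrt2<21/25$, this is eventually at most $1$. ∎

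When $\sigma$ is comparable to $q$, a violation is typically caused by one very large coordinate. We then treat all positive weights together. Put

$$r=Z_\sigma(q)-1,\qquad\alpha=\frac{\Lambda'(q)}\sigma\cdot\frac r{1+r},\qquad X_i=\frac\sigma{\sigma_i}(z_i-1).$$

**Lemma 4.4.** *Suppose that $q\to\infty$ and $c_0\le\sigma/q\le1/2$ for a constant $c_0>0$. Then, eventually, $2+q^{-2}\le\alpha\le2/c_0^2$, and for every $v\ge0$ with $\|v\|_2=1$,*

$$\mathbb P\Big(\sum_iv_iX_i>y\Big)\le\pi(y):=\varepsilon\,(r/y)^\alpha\qquad(y\ge r/4).$$

*Proof.* Put $k=2/c_0^2$ and $V=e^{\sigma^2}$. The $X_i$ are centered, and $\mathbb EX_i^2\le V$. Since $1+r\ge e^{3\sigma^2/2}$, we have $V/r^2=O(e^{-2c_0^2q^2})$. The bounds on $\alpha$ follow from the expansion of $\Lambda'(q)$.

We begin with one summand. The function

$$u\mapsto-\ln\mathbb P\big(Z_\sigma(G)-1>e^u\big)=\Lambda\Big(\frac{\ln(1+e^u)}\sigma+\frac\sigma2\Big)$$

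is convex, with value $L$ and slope $\alpha$ at $u=\ln r$. Thus $\mathbb P(Z_\sigma(G)-1>y)\le\pi(y)$ for all $y>0$.

For $\chi\ge\sigma+1$, the map $s\mapsto Z_s(\chi)$ is convex on $[0,\sigma]$, since its second derivative is $((\chi-s)^2-1)Z_s(\chi)$. It equals $1$ at $s=0$, so $(\sigma/\sigma_i)(Z_{\sigma_i}(\chi)-1)\le Z_\sigma(\chi)-1$. Eventually $r/(4k)\ge Z_\sigma(\sigma+1)$, and therefore

$$\mathbb P(X_i>y)\le\pi(y)\qquad(y\ge r/(4k)).\tag{4.5}$$

Now let $v_1$ be the largest weight, and put $\beta^2=1-v_1^2$, $S=\sum_iv_iX_i$ and $S_i=S-v_iX_i$. For $y\ge r/4$,

$$\mathbb P(S>y)\le\mathbb P\Big(S_1>\frac y2,\ \max_{i\ge2}v_iX_i\le\frac yk\Big)+\sum_i\mathbb P\Big(v_iX_i>\max\Big\{\frac yk,\,y-S_i\Big\}\Big).\tag{4.6}$$

By Bennett's inequality for the variables $\min\{v_iX_i,y/k\}$, the first term is at most $\beta^2(2ekV/y^2)^{k/2}$. Since $k\ge\alpha$, its ratio to $\pi(y)$ is largest at $y=r/4$. There the ratio is $\beta^2\,O(e^{L-2q^2})=\beta^2\,o(q^{-2})$.

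For the other terms, there is a constant $C=C(c_0)$ such that

$$\max\{1/k,1-u\}^{-\alpha}\le1+\alpha u+Cu^2\qquad(u\in\mathbb R).$$

Indeed, this is Taylor's formula near $0$, and the left-hand side is bounded. Condition on $S_i$, apply (4.5), and take $u=S_i/y$. As $\mathbb ES_i=0$, the sum in (4.6) is at most

$$\pi(y)\sum_iv_i^\alpha\Big(1+\frac{CV(1-v_i^2)}{y^2}\Big)\le\pi(y)\Big(\sum_iv_i^\alpha+\frac{2CV\beta^2}{y^2}\Big).$$

Finally, $v_i^2\le1/2$ for $i\ge2$, so eventually

$$\sum_iv_i^\alpha\le v_1^2+2^{1-\alpha/2}\beta^2\le1-\frac{\beta^2}{4q^2}.$$

Altogether, $\mathbb P(S>y)\le\pi(y)\big(1-\beta^2/(4q^2)+\beta^2o(q^{-2})\big)\le\pi(y)$. ∎

**Lemma 4.5.** *Under the assumptions of Lemma 4.4, all but finitely many instances are good.*

*Proof.* By (4.1), $\tau=g(1+r)/\sigma\sim r/\sigma$. Hence $2e^{\sigma^2}L\le\tau^2/4$ eventually.

Let $J=\{i\mid w_i>0\}$. For $i\notin J$, put $\hat z_i=\min\{1,\bar z_i\}$, so that $w_i\hat z_i\ge w_i\bar z_i$. Since $g(t)\le-\ln t$ on $(0,1]$, Lemma 3.1 and Talagrand's inequality give

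$$\sum_{i\notin J}\frac{g(\hat z_i)^2}{\sigma_i^2}\le2e^{\sigma^2}L\sum_{i\notin J}p_i\le\frac{\tau^2}4\sum_{i\notin J}p_i.\tag{4.7}$$

If $J$ is empty, this proves (4.2).

Otherwise, scale $w$ so that the numbers $v_i=\sigma_iw_i/\sigma$, $i\in J$, form a unit vector. Then

$$E=\Big\{\sum_{i\in J}v_iX_i>\Theta\Big\},\qquad\Theta=b-\sum_{i\in J}w_i-\sum_{i\notin J}w_iz_i.$$

If $\Theta\ge r/4$, Lemma 4.4 gives $e^{-\ell}\le e^{-L}(r/\Theta)^\alpha$. Thus, in all cases, $\Theta\le r\max\{e^{U/\alpha},1/4\}$. Lemma 4.2 eventually applies with $c=1/\alpha\in[c_0^2/2,1/2)$ and $\eta=1/4$, and it yields $\mathbb E_\nu\Theta\le r(1-p/4)$.

For $i\in J$, put

$$\hat z_i=1+\frac{\sigma_i}\sigma\,v_i\Big(1-\frac p4\Big)r.$$

Then $\sum_{i\in J}w_i(\hat z_i-1)=r(1-p/4)\ge\mathbb E_\nu\Theta$, so $w^\top\hat z\ge b$. By (2.1), $g(\hat z_i)/\sigma_i\le v_i(1-p/4)\tau$ for $i\in J$. Combining this with (4.3) and (4.7) gives $N(\hat z)^2/\tau^2\le(1-p/4)^2+p/4\le1$. ∎

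The last range covers violation probabilities that do not tend to zero.

**Lemma 4.6.** *If $q\to q_\infty\in(0,\infty)$ and $\sigma\to0$, then all but finitely many instances are good.*

*Proof.* Here $\tau\sim\sigma q^2/2$. Put $\zeta_i=(z_i-1)/\sigma_i$ and $v_i=\sigma_iw_i$, and scale $w$ so that $\|v\|_2=1$. Then $b'=b-\sum_iw_i$ is the $(1-\varepsilon)$-quantile of $v^\top\zeta$. The differences $\zeta_i-\xi_i$ are independent and centered, and their variances tend to zero uniformly. Hence $\|v^\top\zeta-v^\top\xi\|_2\to0$, and $b'\to q_\infty$.

Let $|v_1|$ be the largest of the $|v_i|$, and put $\beta^2=1-v_1^2$. It suffices to consider subsequences along which $\beta$ converges.

If the limit is positive, take $\hat z_i=1+\sigma_ib'v_i$. Then $w^\top\hat z=b$, and eventually

$$N(\hat z)\le(1+o(1))\,\tau\|v\|_4^2\le(1+o(1))\,\tau|v_1|<\tau.$$

Suppose now that $\beta\to0$. Let $y_1$ be the $(1-\varepsilon)$-quantile of $\operatorname{sgn}(v_1)\zeta_1$, and let $\bar F$ be its tail function. At the point $(Z_{\sigma_1}(\chi)-1)/\sigma_1$, the density of $\zeta_1$ is $\varphi(\chi)/Z_{\sigma_1}(\chi)$, with derivative $-(\chi+\sigma_1)\varphi(\chi)/Z_{\sigma_1}(\chi)^2$. Thus $\bar F'$ is Lipschitz on $\mathbb R$ with a uniform constant $C$. Moreover, $y_1\to q_\infty$ and $\bar F'(y_1)\to-\varphi(q_\infty)$.

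Fix $M>2C/\varphi(q_\infty)$, and put $\Delta=(M\beta^2-\sum_{i\ge2}v_i\zeta_i)/|v_1|$. Eventually, $\mathbb E\Delta\ge M\beta^2$ and $\mathbb E\Delta^2\le3\beta^2$. Taylor's formula then gives

$$\mathbb P\big(v^\top\zeta>|v_1|y_1+M\beta^2\big)=\mathbb E\bar F(y_1+\Delta)\le\varepsilon+\bar F'(y_1)M\beta^2+\tfrac32C\beta^2\le\varepsilon.$$

Hence $b'\le|v_1|y_1+M\beta^2$. Take

$$\hat z_1=1+\sigma_1\operatorname{sgn}(v_1)\,y_1(1-\beta^2),\qquad\hat z_i=1+\sigma_i(M+q_\infty+1)v_i\quad(i\ge2).$$

Then $w^\top\hat z\ge b$ eventually. Since $1+\sigma_1\operatorname{sgn}(v_1)y_1$ is one of $Z_{\sigma_1}(\pm q)$, Lemma 4.1 and (2.1) give $g(\hat z_1)/\sigma_1\le(1-\beta^2)\tau$. For $i\ge2$, we have $g(\hat z_i)/\sigma_i=O(\tau v_i^2)$. Therefore $N(\hat z)^2/\tau^2\le(1-\beta^2)^2+O(\beta^4)\le1$ eventually. ∎

### 4.4 The main theorem

We can now combine the three ranges.

**Theorem 4.7.** *Let the parameters be independent and lognormal, and let $\sigma=\max_i\sigma_i$.*

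*(i) There is an absolute constant $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, all $m$, and all $\sigma_1,\dots,\sigma_m\le q/2$,*

$$\tau_{\rm cvx}(\mu)=\tau_1(\sigma)=\frac{h(\sigma q-\sigma^2/2)}\sigma.$$

*(ii) For every $\varepsilon_1<1/2$ there is $c_1>0$ such that $\tau_{\rm cvx}(\mu)=\tau_1(\sigma)$ for all $\varepsilon\le\varepsilon_1$, all $m$, and all $\sigma_1,\dots,\sigma_m\le c_1q$.*

*(iii) The constant $1/2$ in (i) is optimal. If $1/2<c<1$, $m=2$ and $\sigma_1=\sigma_2=cq$, then*

$$\liminf_{\varepsilon\downarrow0}\frac{\tau_{\rm cvx}(\mu)}{\tau_1(\sigma)}\ge2^{c-1/2}>1.$$

*In (i) and (ii), the level $\tau_1(\sigma)$ is itself safe.*

*Proof.* Lemma 4.1 gives the lower bound and the formula for $\tau_1$ in (i).

If no $\varepsilon_0$ made $\tau_1(\sigma)$ safe, there would be a sequence of instances that are not good, with $q\to\infty$. Along a subsequence, $\sigma/q$ either tends to zero or is bounded away from zero. This contradicts Lemma 4.3 or Lemma 4.5.

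If (ii) failed, there would be such a sequence with $q\ge\bar\Phi^{-1}(\varepsilon_1)$ and $\sigma/q\to0$. Along a subsequence, $q$ either tends to infinity or converges. This contradicts Lemma 4.3 or Lemma 4.6.

For (iii), put $t=Z_\sigma(q)$. Then $t\to\infty$ and $\sigma\tau_1(\sigma)\sim t$. Fix $1<\lambda<2^{c-1/2}$, and choose $k$ with $\sqrt2\lambda<k<2^c$. If $N(z)\le\lambda\tau_1(\sigma)$, then $g(z_1)+g(z_2)\le(\sqrt2\lambda+o(1))t$. Since $g(u)\sim u$ as $u\to\infty$, the constraint $z_1+z_2\le kt$ is eventually robust feasible at this level. On the other hand,

$$\mathbb P(z_i>kt)=\bar\Phi\Big(q+\frac{\ln k}{cq}\Big)\sim k^{-1/c}\varepsilon.$$

The constraint therefore fails with probability at least $(2k^{-1/c}+o(1))\varepsilon$, which eventually exceeds $\varepsilon$. ∎

Thus, in the ranges (i) and (ii), the uncertainty set protects every convex constraint as soon as it protects the constraints that involve only one parameter.

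## 5 Arbitrary constraints and other centers

We now return to the hypotheses of [15, Theorem 4.11], namely independent parameters, the center $a^{\rm med}$, and no assumption on $f$.

**Theorem 5.1.** *Let $0<\theta<1$, and put*

$$\rho=\bar\Phi^{-1}\Big(\frac\varepsilon{4m}\Big),\qquad M_\theta=\sum_{i=1}^m\sigma_i^{-2}\,\mathbb E\big[h(\sigma_iG)^2e^{\theta G^2/2}\big].$$

*Then*

$$\tau_{\rm all}(a^{\rm med})\le\frac{h(\sigma\delta_m)}\sigma<\frac12\,\delta_m\big(e^{\sigma\delta_m}-1\big),\tag{5.1}$$

$$\tau_{\rm all}(a^{\rm med})\le\Big(M_\theta+\frac{2\ln(2/\varepsilon)}{\theta\rho^2}\cdot\frac{h(\sigma\rho)^2}{\sigma^2}\Big)^{1/2}.\tag{5.2}$$

*Suppose moreover that all $\sigma_i$ equal $\sigma$. For fixed $\sigma$ and $\varepsilon$, we have $\tau_{\rm all}(a^{\rm med})\sim\sqrt m\,\|h(\sigma G)\|_2/\sigma$ as $m\to\infty$. For $\sigma\le s_0$ and $\varepsilon\le1/4$, the bound (5.2) with $\theta=1/2$ is optimal up to a factor depending only on $s_0$.*

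*Proof.* The choice $f=\tau-N(a/a^{\rm med})$ shows that $\tau_{\rm all}(a^{\rm med})$ is the $(1-\varepsilon)$-quantile of

$$Q=\Big(\sum_i\sigma_i^{-2}h(\sigma_i\xi_i)^2\Big)^{1/2}.$$

By (2.1), for any $d>0$,

$$|\xi_i|\le d\implies\frac{h(\sigma_i\xi_i)}{\sigma_i}\le\frac{|\xi_i|}d\cdot\frac{h(\sigma d)}\sigma.\tag{5.3}$$

Taking $d=\delta_m$ on the event $\sum_i\xi_i^2\le\delta_m^2$ gives the first inequality in (5.1). The second is $h(t)<t(e^t-1)/2$ for $t>0$, which follows from the convexity of $h'$.

For (5.2), let $Y_i=\sigma_i^{-2}h(\sigma_i\xi_i)^2\mathbf 1\{|\xi_i|\le\rho\}$ and $\lambda=\theta\rho^2\sigma^2/(2h(\sigma\rho)^2)$. By (5.3), $\lambda Y_i\le\theta\xi_i^2/2$. Since $e^u\le1+ue^u$, independence gives $\mathbb E\exp(\lambda\sum_iY_i)\le e^{\lambda M_\theta}$. Hence $\sum_iY_i$ exceeds $M_\theta+\ln(2/\varepsilon)/\lambda$ with probability at most $\varepsilon/2$. As $\mathbb P(\max_i|\xi_i|>\rho)\le\varepsilon/2$, we obtain (5.2).

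Now let the variances be equal. The asymptotic formula is the law of large numbers. For $\sigma\le s_0$ and $\theta=1/2$, the right-hand side of (5.2) is $O(\sigma\sqrt m+h(\sigma\rho)/\sigma)$. We show that both terms are $O(\tau_{\rm all}(a^{\rm med}))$.

With probability at least $1/2$, at least half of the $|\xi_i|$ exceed $\bar\Phi^{-1}(1/4)$. On this event, $Q$ is at least a positive constant times $\sigma\sqrt m$.

Next, put $\rho'=\bar\Phi^{-1}(3\varepsilon/(2m))\ge\bar\Phi^{-1}(3/8)$. Then $\mathbb P(\max_i\xi_i>\rho')\ge1-e^{-3\varepsilon/2}>\varepsilon$, so $\tau_{\rm all}(a^{\rm med})\ge h(\sigma\rho')/\sigma$. Finally, $\rho-\rho'\le\ln6/\Lambda'(0)$, and (2.2) gives

$$h(\sigma\rho)\le(\rho/\rho')^2e^{\sigma(\rho-\rho')}h(\sigma\rho')=O(h(\sigma\rho')).\qquad∎$$

The same law of large numbers shows that $\tau_{\rm all}(\mu)$ also grows like $\sqrt m$ for equal variances. So convexity cannot simply be dropped from Theorems 3.3 and 4.7. The next proposition shows that the center matters as well.

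**Proposition 5.2.** *Fix $\varepsilon$, $\sigma$ and $c>0$, and let all $\sigma_i$ equal $\sigma$. Then*

$$\liminf_{m\to\infty}\frac{\tau_{\rm cvx}(\mu/c)}{\sqrt m}\ge\frac{g(c)}\sigma.$$

*In particular, $\tau_{\rm cvx}(a^{\rm med})\sim\sqrt m\,h(\sigma^2/2)/\sigma$.*

*Proof.* Let $\bar u$ be the average of the ratios $a_i/a_i^0$. By the Jensen and Cauchy–Schwarz inequalities,

$$g(\bar u)\le\sigma\tau/\sqrt m\qquad\text{on }\Omega(a^0,\tau).\tag{5.4}$$

If $\sigma\tau/\sqrt m\le d$ for a constant $d<g(c)$, then (5.4) confines $\bar u$ to a fixed closed interval that excludes $c$. For the random parameters, however, $\bar u\to c$ in probability. Hence one of the two affine constraints defining the interval fails with probability tending to one. The last claim follows by taking $c=e^{\sigma^2/2}$ and using (3.2). ∎

**Remark 5.3.** The dependence on $\kappa$ in (3.1) has the right order. If $z_1=\dots=z_m$, then $\kappa=m$. In this case, (5.4) and the proof of Lemma 4.1 give $\tau_{\rm cvx}(\mu)\ge\sqrt\kappa\,\tau_1(\sigma)$.

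## 6 Numerical comparison

The following table evaluates the formulas for independent parameters with $\varepsilon=0.01$ and $\sigma_i=0.3$. For (5.2), we use $\theta=1/2$ and

$$\mathbb E\big[h(\sigma G)^2e^{G^2/4}\big]=\sqrt2\,\big(e^{4\sigma^2}+1+2\sigma^2-2(1+2\sigma^2)e^{\sigma^2}\big).$$

| Level | Constraints | Center | $m=10$ | $m=100$ | $m=1000$ |
|---|---|---|---|---|---|
| (1.1), from [15] | arbitrary | median | 15.6 | 373 | $7.2\times10^5$ |
| (5.2) | arbitrary | median | 4.15 | 8.25 | 22.7 |
| (3.2) | convex | median | 2.16 | 2.18 | 2.26 |
| (3.1) | convex | mean | 1.92 | 1.92 | 1.92 |
| lower bound $\tau_1(\sigma)$ | convex | mean | 0.894 | 0.894 | 0.894 |

The first four rows are, up to rounding, proved safe for these values. The last row is proved here only as a lower bound, because the constants in Theorem 4.7 are not explicit.

## 7 Conclusion

We determined the smallest safe level of the positivity-preserving uncertainty set for independent lognormal data and convex constraints. For small violation probabilities, it equals the one-parameter level in every dimension, under the condition $\sigma\le q/2$ with an optimal constant. We also obtained an explicit guarantee that covers all variances and correlations, and the optimal order for arbitrary constraints.

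The argument does not provide a useful numerical value of $\varepsilon_0$. It remains open whether $\tau_{\rm cvx}(\mu)=\tau_1(\sigma)$ holds for every $\varepsilon<1/2$ and $\sigma\le q/2$. The exact level for correlated parameters is also unknown.
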